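# How much can past gradients accelerate? Optimal rates of extended gradient methods with fixed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward–backward iterations in which the gradient of an $L$-smooth, $\mu$-strongly convex function is replaced by a fixed linear combination of the last $m$ gradients. No past iterate is used. With $\kappa=L/\mu\ge2$, we determine, up to absolute constants, the worst-case number of iterations per digit of accuracy for the best real weights. It is $\kappa/m+\kappa^{1/2}$ when the backward step is a proximal map. It is $\kappa/m+\kappa^{2/3}$ when the backward step is the resolvent of an arbitrary maximal monotone operator.

For unbounded memory we obtain two exact rates. Geometric weights give the proximal gradient method the rate $1-\kappa^{-1/2}$, which is optimal among all first-order methods. For quadratic functions and arbitrary resolvents, the best rate is $\cos\vartheta$, where $\tan\vartheta-\vartheta=\pi/(\kappa-1)$. Finally, on an undirected network with a positive definite mixing matrix and inverse spectral gap $\chi\le\kappa$, about $\sqrt{\kappa/\chi}$ past gradients give exact diffusion the optimal order $\sqrt{\kappa\chi}$ of communication rounds per digit.

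**Keywords:** Extended gradient method, Forward–backward splitting, Acceleration, Lower bounds, Decentralized optimization

## 1 Introduction

We consider the problem

$$
\text{find } x^*\in\mathbb R^d \text{ such that } 0\in\nabla f(x^*)+B(x^*).\tag{1}
$$

Here $f$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu\ge2$, and $B$ is maximal monotone. If $B=\partial h$ with $h$ proper, closed and convex, then (1) is the minimization of $f+h$. Other choices of $B$ give saddle point problems and variational inequalities.

Let $a_0,a_1,\dots$ be absolutely summable real weights with $\gamma=\sum_ja_j>0$, and put $J_{\gamma B}=(I+\gamma B)^{-1}$. The extended gradient method is

$$
x^{k+1}=J_{\gamma B}(x^k-v^k),\qquad v^k=\sum_{j\ge0}a_j\nabla f(x^{k-j}).\tag{2}
$$

It starts from two points $x^0,x^{-1}$, with $x^j=x^{-1}$ for all $j<0$. It has *memory* $m$ if $a_j=0$ for $j\ge m$. Thus (2) is the forward–backward method with step size $\gamma$, changed only in its search direction.

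Zhang, Liu and Zhao [1] proposed the case of two equal weights. Their centralized analysis treats $B=0$ with step sizes of order $\mu/L^2$, and shows no gain over gradient descent. Their experiments, however, insert sums of gradients into proximal and decentralized methods, and suggest that past gradients could accelerate many algorithms. The question is how much acceleration is possible, and for which algorithms.

The usual route to acceleration uses past iterates, as in the heavy ball method [2], Nesterov's method [3] and the triple momentum method [4]. The last of these has rate $1-\kappa^{-1/2}$, which no first-order method improves [5]. For $B=0$, a displacement is a geometric sum of gradients, so these methods are instances of (2) with unbounded memory. The equivalence fails for $B\ne0$, because the displacement then also contains the backward steps. Accelerated methods for (1) retain that information. They extrapolate or average iterates [6, 7, 8], or they feed the residual of the backward step into an auxiliary variable [9, 10]. Prox-TMM [10] attains $1-\kappa^{-1/2}$ for $B=\partial h$ in this way.

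Less is known when past iterates are unavailable. With a single gradient, silver step sizes give the exponent $\kappa^{0.786\ldots}$ [11], also with a proximal step [12]. This is essentially optimal for predetermined nonnegative steps [13]. Averaged gradients inside a proximal step have been used to reduce noise [14], and stored gradients have been used to build better models [15]. The closest result on memory is that of Kuruzov, Dorofeev and Gasnikov [16]. For unconstrained problems with exact minimization over the last $m$ gradients and steps, they prove a lower bound of order $\kappa/m$ when $\kappa\gg m^2$, and show that a window of order $\sqrt\kappa$ accelerates.

We answer the question for fixed weights. Let $\rho_{\rm prox}(m)$ be the best rate of (2) with memory $m$ when $B$ is a subdifferential, and $\rho_{\rm mon}(m)$ the best rate when $B$ is any maximal monotone operator. For $1\le m\le\infty$ we prove that, up to absolute constants,

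$$
\boxed{\ \frac1{1-\rho_{\rm prox}(m)}\asymp\frac\kappa m+\kappa^{1/2},\qquad \frac1{1-\rho_{\rm mon}(m)}\asymp\frac\kappa m+\kappa^{2/3}.\ }\tag{3}
$$

So $m$ gradients accelerate every forward–backward method by a factor of order $m$, up to $m\approx\kappa^{1/3}$. Beyond that point, proximal methods continue to gain, while general splitting methods do not. For proximal methods we also prove the exact identity

$$
\rho_{\rm prox}(\infty)=1-\kappa^{-1/2}.\tag{4}
$$

Section 2 gives the upper bounds, Section 3 the decentralized result, and Section 4 the lower bounds.

Several tools are borrowed. Sums of Bregman distances to past points are a time-domain form of Zames–Falb multipliers [17, 18]. The unconstrained part of the proof of Theorem 3 is the known Lyapunov argument for triple momentum [4, 19]. Analytic functions that omit a set of values were used for lower bounds in [20].

**Definition 1.** Put $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The function $f$ is $\mu$-strongly convex if $D(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x,y$. It is $L$-smooth if $\nabla f$ is $L$-Lipschitz. A convex $L$-smooth function satisfies [3]

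$$
\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le D(x,y)\le\tfrac L2\|x-y\|^2.\tag{5}
$$

**Definition 2.** Put $R=\max\{\|x^0-x^*\|,\|x^{-1}-x^*\|\}$. Weights have *rate* $\rho\in(0,1)$ on a class of problems if $\|x^k-x^*\|\le A\rho^kR$ for all $k\ge 0$, where $A$ does not depend on the problem, its dimension or the starting points. The *best rate* is the infimum of such $\rho$ over the allowed weights.

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 Analysis of the extended gradient method

We first derive three relations that underlie all the finite-memory results. Fix $m\ge1$ and choose

$$
v^k=\alpha\Big(g^k+\sum_{j=0}^{m-1}c_jg^{k-j}\Big),\qquad \alpha=\frac1{2L},\qquad c_j=\frac{(m-j)(m-j+1)}{(m+1)(m+2)},\tag{6}
$$

where $g^k=\nabla f(x^k)$. These weights are positive and sum to $\gamma=(m+3)/(6L)$.

Put $M=m+1$ and $\omega=2/(M(M+1))$. The formula for $c_j$ gives $c_{-1}=1$ and $c_m=c_{m+1}=0$. Define

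$$
w_j=c_{j-1}-c_j=\omega(M-j),\qquad 0\le j\le M,
$$

so that $\sum_{j=0}^mw_j=1$. Write $f_k=f(x^k)$, $D_{i,j}=D(x^i,x^j)$, and

$$
\delta^k=x^k-x^{k-1},\quad \eta^k=\delta^{k+1}-\delta^k,\quad \Delta^k=\alpha(g^k-g^{k-1}),\quad s^{k+1}=x^k-v^k-x^{k+1}.
$$

We use three weighted sums of linearization errors,

$$
\Phi_k=\sum_{j=0}^mw_jD_{k,k-1-j},\qquad \Gamma_k=\omega\sum_{j=0}^mD_{k,k-1-j},\qquad \Theta_k=\alpha\sum_{j=0}^{m}c_jD_{k,k-1-j},
$$

and the energy

$$
E_k=\tfrac12\|\delta^k\|^2-\alpha D_{k,k-1}+\alpha\Phi_k .
$$

For convex $L$-smooth $f$, (5) gives $0\le\alpha D_{k,k-1}\le\frac14\|\delta^k\|^2$. Also $w_j\le M\omega$ and $c_j=\frac{m-j}2w_j$. Hence

$$
\tfrac14\|\delta^k\|^2+\alpha\Phi_k\le E_k\le\tfrac12\|\delta^k\|^2+\alpha\Phi_k,\qquad \Phi_k\le M\Gamma_k,\qquad \Theta_k\le\tfrac m2\alpha\Phi_k.\tag{7}
$$

**Theorem 1.** *Let $f$ be convex and $L$-smooth, let $(x^k)$ be any sequence, and let $v^k$ be given by (6). For $k\ge1$ and any point $z$,*

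$$
E_{k+1}-E_k+\alpha\Gamma_k+\tfrac12\|\eta^k+\Delta^k\|^2+\tfrac12\|\Delta^k\|^2\le-\langle s^{k+1}-s^k,\delta^{k+1}\rangle,\tag{8}
$$

$$
\tfrac34\|\delta^{k+1}\|^2+\gamma(f_{k+1}-f_k)+\langle s^{k+1},\delta^{k+1}\rangle\le\Theta_{k+1}-\Theta_k+\alpha\Phi_k,\tag{9}
$$

$$
\gamma(f_k-f(z))+\Lambda_k(z)+\langle s^k+\delta^k,x^k-z\rangle=\Theta_k+\alpha D_{k,k-1}\le mE_k,\tag{10}
$$

*where $\Lambda_k(z)=\sum_ja_jD(z,x^{k-1-j})\ge0$.*

*Proof.* Let $\bar g^k=\sum_{j=0}^mw_jg^{k-j}$. By (6), $v^k-v^{k-1}=\Delta^k+\alpha(g^k-\bar g^k)$. Therefore

$$
-(s^{k+1}-s^k)=\eta^k+\Delta^k+\alpha(g^k-\bar g^k).\tag{11}
$$

We pair each term with $\delta^{k+1}$. The first two give

$$
\langle\eta^k,\delta^{k+1}\rangle=\tfrac12\|\delta^{k+1}\|^2-\tfrac12\|\delta^k\|^2+\tfrac12\|\eta^k\|^2,
$$

$$
\langle\Delta^k,\delta^{k+1}\rangle=\alpha D_{k,k-1}+\alpha D_{k-1,k}+\langle\Delta^k,\eta^k\rangle .
$$

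For the third, average the identity $D_{k+1,i}=D_{k,i}+D_{k+1,k}+\langle g^k-g^i,\delta^{k+1}\rangle$ over $i=k-j$ with weights $w_j$. Since $D_{k,k}=0$ and $w_{j+1}=w_j-\omega$, we have $\sum_jw_jD_{k,k-j}=\Phi_k-\Gamma_k$. Thus

$$
\langle g^k-\bar g^k,\delta^{k+1}\rangle=\Phi_{k+1}-\Phi_k+\Gamma_k-D_{k+1,k}.
$$

The right side of (8) therefore equals

$$
E_{k+1}-E_k+\alpha\Gamma_k+\tfrac12\|\eta^k\|^2+\langle\Delta^k,\eta^k\rangle+\alpha D_{k-1,k}.
$$

By (5), $\alpha D_{k-1,k}\ge\|\Delta^k\|^2$. This proves (8).

Next, sum $\langle g^i,\delta^{k+1}\rangle=f_{k+1}-f_k-D_{k+1,i}+D_{k,i}$ over $i=k-j$ with weights $a_j$. We have

$$
\sum_ja_jD_{k+1,k-j}=\alpha D_{k+1,k}+\Theta_{k+1},\qquad \sum_ja_jD_{k,k-j}=\alpha\sum_{j=0}^mc_{j+1}D_{k,k-1-j}\ge\Theta_k-\alpha\Phi_k,
$$

because $c_j-c_{j+1}=w_{j+1}\le w_j$. Substituting $v^k=-\delta^{k+1}-s^{k+1}$ and $\alpha D_{k+1,k}\le\frac14\|\delta^{k+1}\|^2$ gives (9).

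Finally, sum $\langle g^i,x^k-z\rangle=f_k-f(z)-D_{k,i}+D(z,x^i)$ over $i=k-1-j$ with weights $a_j$. This gives the equality in (10). The inequality follows from (7). ∎

The next lemma turns a bound on sums into a linear rate.

**Lemma 1.** *Let $(E_k)_{k\ge1}$ be nonnegative and nonincreasing, and let $N\ge m$. If $\sum_{i\ge k+m}E_i\le NE_k$ for all $k\ge1$, then $E_k\le2\cdot2^{-(k-1)/(3N)}E_1$.*

*Proof.* With $n=\lceil2N\rceil$ we have $nE_{k+m+n-1}\le NE_k$. So the sequence at least halves every $m+n-1\le3N$ steps. ∎

**Theorem 2.** *Let $f$ be convex and $L$-smooth, let $B$ be maximal monotone, and put $\kappa=L/\mu$. Method (2) with the weights (6) satisfies*

$$
\|x^k-x^*\|\le CmN\,e^{-k/(CN)}R\qquad(k\ge0)
$$

*in each of the following cases.*

1. *$f$ is $\mu$-strongly convex, and $N=\kappa/m+m^2$.*
2. *$f$ is $\mu$-strongly convex, $B=\partial h$, and $N=\kappa/m+m$.*
3. *$B$ is $\mu$-strongly monotone, and $N=\kappa/m+m$.*

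*Proof.* Since $s^k\in\gamma B(x^k)$ for $k\ge1$, the right side of (8) is nonpositive. Using $\|\eta^k\|^2\le2\|\eta^k+\Delta^k\|^2+2\|\Delta^k\|^2$ and then (7), we obtain

$$
E_k-E_{k+1}\ge\alpha\Gamma_k+\tfrac14\|\eta^k\|^2,\qquad \sum_{i\ge k}\alpha\Phi_i\le ME_k.\tag{12}
$$

We verify the hypothesis of Lemma 1, with $CN$ in place of $N$, in each case.

*Case 1.* Let $i\ge M$ and $1\le j\le M$. Each of the $j$ increments that make up $x^i-x^{i-j}$ differs from $\delta^i$ by at most $\sum_{l=1}^m\|\eta^{i-l}\|$. Hence, by strong convexity and (12),

$$
j^2\|\delta^i\|^2\le2\|x^i-x^{i-j}\|^2+2j^2m\sum_{l=1}^m\|\eta^{i-l}\|^2\le\frac4\mu D_{i,i-j}+8j^2m(E_{i-m}-E_i).
$$

Multiply by $\omega$ and sum over $j$. Since $\omega\sum_{j=1}^Mj^2\ge2M/3$ and $1/\mu=2\kappa\alpha$,

$$
\|\delta^i\|^2\le\frac{12\kappa}M\alpha\Gamma_i+8m(E_{i-m}-E_i).
$$

By (7) and (12),

$$
E_i\le\Big(\frac{6\kappa}M+M\Big)(E_i-E_{i+1})+4m(E_{i-m}-E_i).
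$$

Summation gives $\sum_{i\ge k+m}E_i\le(6\kappa/M+M+4m^2)E_k$.

*Case 2.* Let $r_k=(f+h)(x^k)-(f+h)(x^*)$, so that $r_k\ge\frac\mu2\|x^k-x^*\|^2$. Since $\gamma\mu\ge m/(6\kappa)$,

$$
\|\delta^k\|\,\|x^k-x^*\|\le\frac{\|\delta^k\|^2}{\gamma\mu}+\frac{\gamma\mu}4\|x^k-x^*\|^2\le\frac{24\kappa}mE_k+\frac\gamma2r_k.\tag{13}
$$

Convexity of $h$ gives $\langle s^k,x^k-x^*\rangle\ge\gamma(h(x^k)-h(x^*))$. So (10) with $z=x^*$ and (13) yield

$$
\gamma r_k\le(48\kappa/m+2m)E_k .
$$

Similarly, $\langle s^{k+1},\delta^{k+1}\rangle\ge\gamma(h(x^{k+1})-h(x^k))$. Summing (9), and using $0\le\Theta_i\le mE_k$ for $i\ge k$ together with (12), we get

$$
\tfrac34\sum_{i>k}\|\delta^i\|^2\le\gamma r_k+(m+M)E_k\le CNE_k .
$$

Now (7) and (12) give $\sum_{i>k}E_i\le CNE_k$.

*Case 3.* The right side of (8) is at most $-\gamma\mu\|\delta^{k+1}\|^2$. Hence $\sum_{i>k}\|\delta^i\|^2\le6\kappa E_k/m$, and we conclude as in Case 2.

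In all cases, Lemma 1 and $\|\delta^k\|\le2\sqrt{E_k}$ show that $(x^k)$ converges. Its limit is a fixed point of $x\mapsto J_{\gamma B}(x-\gamma\nabla f(x))$, so it is $x^*$. Therefore

$$
\|x^k-x^*\|\le\sum_{i>k}\|\delta^i\|\le CNe^{-k/(CN)}\sqrt{E_1}.
$$

Nonexpansiveness of the resolvent gives $\|x^1-x^*\|\le(1+\gamma L)R$, so $\sqrt{E_1}\le CmR$. ∎

**Remark 1.** Applying Case 3 to $f-\frac\mu2\|\cdot\|^2$ and $B+\mu I$, with $m=\lceil\sqrt\kappa\rceil$, solves (1) in $O(\sqrt\kappa)$ iterations per digit for every maximal monotone $B$. The direction is then built from the vectors $g^j-\mu x^j$, so it uses past iterates. Theorem 6 shows that no fixed combination of gradients alone can do the same.

We now turn to the exact rate (4). The weights are geometric, so their sum can be kept in a single vector.

**Theorem 3.** *Let $B=\partial h$, $\rho=1-\kappa^{-1/2}$ and $\beta=\rho^2/(2-\rho)$. Take*

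$$
v^k=\frac1L\Big(g^k+(\rho+\beta)\sum_{j\ge0}\beta^jg^{k-j}\Big),\qquad\text{so that}\quad\gamma=\frac{1+\rho}{L(1-\beta)}.
$$

*Then method (2) satisfies $\|x^k-x^*\|\le C\kappa\rho^kR$ for all $k\ge0$.*

*Proof.* Since the weights sum to $\gamma$, moving a linear term from $f$ to $h$ does not change the iterates. After translation and scaling, we may therefore assume

$$
L=1,\qquad x^*=0,\qquad \nabla f(0)=0,\qquad 0\in\partial h(0),\qquad f(0)=h(0)=0.
$$

Then $\mu=(1-\rho)^2$. Put $\theta=\rho^2/(2+\rho)$, and note that $\theta<\beta\le\rho^2$.

*Step 1. The smooth part.* The function $\tilde f=(f-\frac\mu2\|\cdot\|^2)/(1-\mu)$ is convex and 1-smooth, with minimum $0$ at the origin. Define

$$
u^k=\nabla\tilde f(x^k),\qquad y^k=x^k-u^k,\qquad \phi_k=\tilde f(x^k)-\tfrac12\|u^k\|^2 .
$$

Apply (5) to $\tilde f$ at the points $x^k$, $x^{k-1}$ and $0$. This gives

$$
\phi_k\ge0,\qquad \langle u^k,y^k\rangle\ge\phi_k,\qquad \langle u^k,y^k-y^{k-1}\rangle\ge\phi_k-\phi_{k-1}.
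$$

In particular, $\|u^k\|,\|y^k\|\le\|x^k\|$. With $p^k=x^k-\rho^2y^{k-1}$ and $q^k=p^k-2u^k$, it follows that

$$
\|p^k\|^2-\|q^k\|^2=4\langle u^k,y^k-\rho^2y^{k-1}\rangle\ge4\phi_k-4\rho^2\phi_{k-1}.\tag{14}
$$

Let $k\ge1$ and $S^{k+1}=s^{k+1}-\beta s^k$. From $v^k-\beta v^{k-1}=(1+\rho+\beta)g^k-\beta g^{k-1}$ we obtain

$$
x^{k+1}-(1+\beta)x^k+\beta x^{k-1}+(1+\rho+\beta)g^k-\beta g^{k-1}+S^{k+1}=0 .
$$

Substitute $g^k=(1-\rho)^2x^k+\rho(2-\rho)u^k$ and $1+\rho+\beta=(2+\rho)/(2-\rho)$. The equation becomes

$$
x^{k+1}-\rho(1+\rho)x^k+\rho^3x^{k-1}+\rho(2+\rho)u^k-\rho^3u^{k-1}+S^{k+1}=0,
$$

that is,

$$
p^{k+1}+S^{k+1}=\rho q^k.\tag{15}
$$

Combining (14) and (15) gives

$$
\|q^{k+1}\|^2+4\phi_{k+1}\le\rho^2\big(\|q^k\|^2+4\phi_k\big)-2\langle S^{k+1},p^{k+1}\rangle-\|S^{k+1}\|^2.\tag{16}
$$

*Step 2. Eliminating the gradients from the last two terms.* We have $p^{k+1}=x^{k+1}-\rho^2x^k+\rho^2u^k$ and $2u^k=p^k-q^k$. By (15),

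$$
(2+\rho)p^{k+1}=\rho^2p^k+2(x^{k+1}-\rho^2x^k)-\rho S^{k+1}.
$$

Define $\xi^1=x^1$ and $\xi^{k+1}=\theta\xi^k+x^{k+1}-\rho^2x^k$. Define $\zeta^k$ by $(2+\rho)p^k=2\xi^k-\rho\zeta^k$. The last display then says that $S^{k+1}=\zeta^{k+1}-\theta\zeta^k$. Consequently,

$$
2\langle S^{k+1},p^{k+1}\rangle+\|S^{k+1}\|^2=\frac4{2+\rho}\langle S^{k+1},\xi^{k+1}\rangle+\frac{2-\rho}{2+\rho}\langle\zeta^{k+1}-\theta\zeta^k,\zeta^{k+1}-\beta\zeta^k\rangle.\tag{17}
$$

Put $\theta'=\theta/\rho\le\frac13$, $\beta'=\beta/\rho\le1$ and $c=(1-\theta'\beta')/2\ge\frac13$. Since $\theta'+\beta'\le1+\theta'\beta'$, all vectors $a,b$ satisfy

$$
\langle a-\theta'b,a-\beta'b\rangle-c(\|a\|^2-\|b\|^2)=\tfrac{1+\theta'\beta'}2(\|a\|^2+\|b\|^2)-(\theta'+\beta')\langle a,b\rangle\ge0 .
$$

So the last inner product in (17) is at least $c(\|\zeta^{k+1}\|^2-\rho^2\|\zeta^k\|^2)$.

*Step 3. The nonsmooth part.* Let $H=\gamma h\ge0$ and $H_k=H(x^k)$, so that $s^k\in\partial H(x^k)$. Write $[z]$ for the unit mass at $z$, and define probability measures by

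$$
\pi_1=[0],\qquad \pi_{k+1}=\theta\pi_k+(\rho^2-\theta)[x^k]+(1-\rho^2)[0].
$$

By induction, $\xi^k=x^k-\int z\,d\pi_k(z)$ and $\pi_k(\{0\})\ge(1-\rho^2)/(1-\theta)$. Set

$$
\ell_k(z)=H(z)-H_k-\langle s^k,z-x^k\rangle\ge0,\qquad G_k=\int\ell_k\,d\pi_k,\qquad \bar H_k=\int H\,d\pi_k .
$$

Then

$$
\langle s^{k+1},\xi^{k+1}\rangle=G_{k+1}+H_{k+1}-\bar H_{k+1}.
$$

Using $\langle s^k,x^{k+1}-x^k\rangle\le H_{k+1}-H_k$, we also get

$$
\langle s^k,\xi^{k+1}\rangle\le H_{k+1}-\bar H_{k+1}+\int\ell_k\,d\pi_{k+1}.
$$

The last integral equals $\theta G_k+(1-\rho^2)\ell_k(0)$. This is at most $G_k$, by the bound on $\pi_k(\{0\})$. Hence

$$
\langle S^{k+1},\xi^{k+1}\rangle\ge G_{k+1}-\beta G_k+(1-\beta)(H_{k+1}-\bar H_{k+1}).
$$

Now $\beta\le\rho^2$ and $(\rho^2-\theta)(H_{k+1}-\bar H_{k+1})=\bar H_{k+2}-\rho^2\bar H_{k+1}$. Therefore

$$
\langle S^{k+1},\xi^{k+1}\rangle\ge\Psi_{k+1}-\rho^2\Psi_k,\qquad \Psi_k=G_k+\frac{1-\beta}{\rho^2-\theta}\bar H_{k+1}\ge0 .
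$$

*Step 4. Conclusion.* By (16), (17) and the two estimates just proved, the quantity

$$
\mathcal V_k=\|q^k\|^2+4\phi_k+\frac4{2+\rho}\Psi_k+c\,\frac{2-\rho}{2+\rho}\|\zeta^k\|^2
$$

satisfies $\mathcal V_{k+1}\le\rho^2\mathcal V_k$ for $k\ge1$.

Since $\gamma\le\sqrt\kappa$ and $\langle s^1,x^1\rangle\ge0$, we have $\|x^1\|^2+\|s^1\|^2\le\|x^0-v^0\|^2\le4\kappa R^2$. Moreover, $\Psi_1\le\langle s^1,x^1\rangle$ and $\zeta^1=\rho(2+\rho)y^0-x^1$. So $\mathcal V_1\le C\kappa R^2$.

It follows that $q^k$ and $\zeta^k$ have norm at most $C\sqrt\kappa\rho^kR$. The same then holds for $S^{k+1}=\zeta^{k+1}-\theta\zeta^k$ and, by (15), for $p^k$. Finally,

$$
\|x^k\|\le\|p^k\|+\rho^2\|x^{k-1}\|
$$

gives $\|x^k\|\le C\sqrt\kappa\rho^kR/(1-\rho)=C\kappa\rho^kR$. ∎

**Remark 2.** For $h=0$, Theorem 3 describes the query points of the triple momentum method [4]. The new fact is that the optimal rate survives an arbitrary proximal step even though the gradient buffer is never corrected for that step.

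## 3 Analysis of the decentralized extended gradient method

### 3.1 Decentralized extended gradient method

Suppose that $n\ge2$ agents minimize $\frac1n\sum_if_i(x)$, where each $f_i$ is $L$-smooth and $\mu$-strongly convex. Stack the local variables as the rows of $X\in\mathbb R^{n\times d}$, and use the Frobenius norm. Then $F(X)=\sum_if_i(x_i)$ is $L$-smooth and $\mu$-strongly convex. Put $X^*=\mathbf 1_n(x^*)^\top$.

Let the mixing matrix $W$ be symmetric, doubly stochastic and positive definite, with second largest eigenvalue $\lambda_2<1$. Put $\chi=1/(1-\lambda_2)$.

The scheme in [1] is $X^{k+1}=WX^k-\alpha(\nabla F(X^k)+\nabla F(X^{k-1}))$. If it converges to $X^*$, then passing to the limit gives $\nabla F(X^*)=0$. The exact convergence asserted in [1, Lemma 3] can therefore hold only when $x^*$ minimizes every $f_i$.

We instead insert the extended direction into exact diffusion, also called NIDS [21, 22]:

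$$
X^{k+1}=W(X^k-V^k-Y^k),\qquad Y^{k+1}=X^k-V^k-X^{k+1},\qquad Y^0=0.\tag{18}
$$

Here $V^k$ is given by (6) with $g^k=\nabla F(X^k)$. Each agent forms its row of $V^k$ from its own last $m$ gradients. An iteration costs one gradient and one multiplication by $W$.

### 3.2 Convergence result

**Theorem 4.** *Let $N=\kappa/m+m\chi$ and $R'=R+\|\nabla F(X^*)\|/L$, where $R=\max_{j\in\{0,-1\}}\|X^j-X^*\|$. Under the assumptions of Section 3.1, method (18) satisfies*

$$
\|X^k-X^*\|\le CmN\,e^{-k/(CN)}R'\qquad(k\ge0).
$$

*In particular, if $\chi\le\kappa$ and $m=\lceil\sqrt{\kappa/\chi}\rceil$, then $N\le3\sqrt{\kappa\chi}$.*

*Proof.* Subtract from $F$ its linearization at $X^*$, add $\gamma\nabla F(X^*)$ to every $Y^k$, and translate $X^*$ to the origin. The recursion is unchanged, and now $F(0)=0$ and $\nabla F(0)=0$. We apply Theorem 1 to $F$, with $s^k=Y^k$ and $F_k=F(X^k)$.

Let $Q=W^{-1}-I\succeq0$ and $\|X\|_Q^2=\langle X,QX\rangle$. The positive eigenvalues of $Q$ are at least $1/\chi$. From (18),

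$$
Y^{k+1}-Y^k=QX^{k+1},\qquad \mathbf 1_n^\top Y^k=0 .
$$

*Step 1. The energy and the disagreement.* Put $\hat E_k=E_k+\frac12\|X^k\|_Q^2$. We have $\langle QX^{k+1},\delta^{k+1}\rangle\ge\frac12\|X^{k+1}\|_Q^2-\frac12\|X^k\|_Q^2$. So (8) gives

$$
\hat E_k-\hat E_{k+1}\ge\alpha\Gamma_k+\tfrac12\|\eta^k+\Delta^k\|^2 .
$$

By Jensen's inequality and (5), $\alpha^2\|g^k-\bar g^k\|^2\le\alpha\Phi_k\le M\alpha\Gamma_k$. Then (11) yields

$$
\|X^{k+1}\|_Q^2\le\chi\|QX^{k+1}\|^2\le2\chi\big(\|\eta^k+\Delta^k\|^2+M\alpha\Gamma_k\big)\le2M\chi(\hat E_k-\hat E_{k+1}).
$$

Consequently,

$$
\sum_{i\ge k}\big(\alpha\Phi_i+\|X^i\|_Q^2\big)\le CN\hat E_k.\tag{19}
$$

*Step 2. The energy controls the error.* Write $\Lambda_k=\Lambda_k(0)$. Split $X^k=\bar X+X_\perp$ into its consensus part and the orthogonal remainder. Since $Y^k\perp\bar X$ and $Y^k+\delta^k=-V^{k-1}$, relation (10) with $z=0$ gives

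$$
\gamma F_k+\Lambda_k\le m\hat E_k+\|\delta^k\|\,\|X^k\|+\|V^{k-1}\|\,\|X_\perp\| .
$$

As in (13),

$$
\|\delta^k\|\,\|X^k\|\le\frac{24\kappa}m\hat E_k+\frac\gamma2F_k .
$$

Jensen's inequality and (5) give $\|V^{k-1}\|^2\le2L\gamma\Lambda_k$. Also $\|X_\perp\|^2\le2\chi\hat E_k$. Hence

$$
\|V^{k-1}\|\,\|X_\perp\|\le\tfrac12\Lambda_k+2L\gamma\chi\hat E_k .
$$

Since $L\gamma\le m$, these estimates combine to

$$
\gamma F_k+\Lambda_k+\|\delta^k\|\,\|X^k\|\le CN\hat E_k.\tag{20}
$$

*Step 3. The displacements.* Let $U_k=\gamma F_k+\langle Y^k,X^k\rangle-\Theta_k$. By (10),

$$
U_k=\alpha D_{k,k-1}-\Lambda_k-\langle\delta^k,X^k\rangle,
$$

so $|U_k|\le CN\hat E_k$ by (20). Insert

$$
\langle Y^{k+1},\delta^{k+1}\rangle=\langle Y^{k+1},X^{k+1}\rangle-\langle Y^k,X^k\rangle-\langle QX^{k+1},X^k\rangle
$$

into (9). This gives

$$
\tfrac34\|\delta^{k+1}\|^2\le U_k-U_{k+1}+\alpha\Phi_k+\tfrac12\|X^k\|_Q^2+\tfrac12\|X^{k+1}\|_Q^2 .
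$$

Summing and using (19), we obtain $\sum_{i>k}\|\delta^i\|^2\le CN\hat E_k$. Hence $\sum_{i>k}\hat E_i\le CN\hat E_k$, and Lemma 1 applies to $\hat E_k$.

By (20) and strong convexity, $\|X^k\|^2\le CN^2\hat E_k$. Finally, $X^1=WZ$ with $\|Z\|\le CmR'$, and $\|X^1\|_Q^2=\langle Z,(W-W^2)Z\rangle\le\|Z\|^2$. So $\hat E_1\le Cm^2R'^2$. ∎

**Remark 3.** The order $\sqrt{\kappa\chi}$ matches the communication lower bound of Scaman et al. [23]. It was reached earlier by methods with auxiliary sequences of iterates, for example in [24]. Theorem 4 shows that, for $\chi\le\kappa$, exact diffusion reaches it through a change of local search direction alone. The number of gradient evaluations is also of order $\sqrt{\kappa\chi}$ per digit, and we do not claim that this count is optimal.

## 4 Worst-case examples

We now show that Theorems 2 and 3 cannot be improved by other fixed weights, including negative ones. Apart from one cited bound, explicit examples in the plane suffice.

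Identify $\mathbb R^2$ with $\mathbb C$, and take

$$
f(x)=\tfrac\lambda2|x|^2,\quad \lambda\in[\mu,L],\qquad \gamma B(x)=bx,\quad \operatorname{Re}b\ge0,\qquad x^0=1,\quad x^{-1}=0 .
$$

Define

$$
P_\lambda(z)=1-z+\lambda z\sum_{j\ge0}a_jz^j .
$$

The recursion (2) is equivalent to

$$
\big(b+P_\lambda(z)\big)\sum_{k\ge0}x^kz^k=1+b,\tag{21}
$$

where $x^k$ is the $k$-th iterate. We also have

$$
\kappa P_\mu(z)=P_L(z)+(\kappa-1)(1-z).\tag{22}
$$

Suppose that the weights have rate $\rho$ on these examples, and put $r=1/\rho$. Then the series in (21) is analytic for $|z|<r$. The case $b=0$ extends $P_\lambda$ meromorphically to this disc. Moreover, (21) shows that $b+P_\lambda$ has no zero in the disc, for every $b$ allowed in the class.

### 4.1 Proximal problems

We use the following bound of Drori and Taylor [5, Corollary 4]; see also [10, Theorem 2.3]. There are numbers $\epsilon_k$ with $\epsilon_k^{1/k}\to1-\kappa^{-1/2}$ such that any first-order method with $k$ gradient evaluations has

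$$
\sup\ \|x^k-x^*\|/\|x^0-x^*\|\ge\epsilon_k .
$$

The supremum is over $L$-smooth, $\mu$-strongly convex functions in all dimensions, and over starting points.

**Theorem 5.** *If weights of memory $m\le\infty$ have rate $\rho$ on the problems with $B=0$, then*

$$
1-\rho\le\min\{\kappa^{-1/2},\,39m/\kappa\}.
$$

*Proof.* The first bound follows from the cited result, with $x^{-1}=x^0$. It implies the second when $\kappa<40m^2$. So assume $\kappa\ge40m^2$.

Each $P_\lambda$ is a real polynomial of degree at most $m$ with no zero in $|z|<r$. In particular, it is positive on $[0,r)$. The quotient $\psi=P_L/P_\mu$ omits $(-\infty,0]$ in this disc, because $P_L+tP_\mu$ is a positive multiple of some $P_\lambda$ for each $t\ge0$. Thus $\sqrt\psi$ is analytic, has positive real part, and equals $1$ at the origin. The Schwarz lemma gives

$$
|\psi(z)|\le\Big(\frac{1+|z|}{1-|z|}\Big)^2\qquad(|z|<1).
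$$

At $t_0=1-1/(2m)$ we get $\psi(t_0)\le16m^2$. By (22),

$$
P_L(t_0)\le16m^2\Big(\frac1{2m}+\frac{P_L(t_0)}\kappa\Big)\le8m+\tfrac12P_L(t_0).
$$

Hence $P_L(t_0)\le16m$.

For $0<t<r$, each root $z_i$ of $P_L$ satisfies $\operatorname{Re}\frac t{t-z_i}\le\frac12$. Therefore $tP_L'(t)/P_L(t)\le m/2$. For $1<t<\min\{r,1+1/m\}$, this gives

$$
P_L(t)\le16m\,(t/t_0)^{m/2}\le16m\sqrt{2e}<38m .
$$

Since $P_\mu(t)>0$, (22) implies $t-1<38m/(\kappa-1)\le39m/\kappa$. As $39m/\kappa<1/m$, we conclude that $1-\rho\le r-1\le39m/\kappa$. ∎

### 4.2 Monotone inclusions

A general monotone operator can also rotate the iterates. This produces the exponent $2/3$.

**Theorem 6.** *Let $\vartheta\in(0,\pi/2)$ solve $\tan\vartheta-\vartheta=\pi/(\kappa-1)$. On the problems (1) with quadratic $f$ and arbitrary maximal monotone $B$, the best rate over all weights, with unbounded memory allowed, is exactly $\cos\vartheta$. Moreover,*

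$$
1-\cos\vartheta\le\frac12\Big(\frac{3\pi}{\kappa-1}\Big)^{2/3},
$$

*and the ratio of the two sides tends to $1$ as $\kappa\to\infty$.*

*Proof.* *Lower bound.* Suppose that the weights have rate $\rho=\cos\varphi$, with $0<\varphi<\pi/2$. By (21), each $P_\lambda$ omits the closed left half-plane on $|z|<r$. It has no poles there, because near a pole it would take all sufficiently large values. So $P_\lambda$ is analytic with positive real part. Using this for $\lambda=L$ and for $\lambda=\mu$, and applying (22), we get

$$
\operatorname{Re}P_L(z)\ge(\kappa-1)(\operatorname{Re}z-1)_+ .
$$

Average over circles whose radii increase to $r$. This gives

$$
1=P_L(0)\ge\frac{\kappa-1}{2\pi}\int_{-\pi}^\pi(r\cos t-1)_+\,dt=\frac{\kappa-1}\pi(\tan\varphi-\varphi).
$$

Hence $\varphi\le\vartheta$, that is, $\rho\ge\cos\vartheta$.

*Upper bound.* Now put $\rho=\cos\vartheta$, $r=1/\rho$ and $u(t)=(\kappa-1)(r\cos t-1)_+$. The mean of $u$ is $1$. Choose the weights so that

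$$
P_L(z)=1+\sum_{j\ge1}\Big(\frac{\rho^j}\pi\int_{-\pi}^\pi u(t)\cos jt\,dt\Big)z^j .
$$

Then $L|a_j|\le2\rho^{j+1}$ for $j\ge1$.

On $|z|<r$, the function $\operatorname{Re}P_L$ is the Poisson integral of $u$. By (22), $\kappa\operatorname{Re}P_\mu$ is the Poisson integral of $(\kappa-1)(1-r\cos t)_+$. Both are therefore positive. In particular, $\gamma=P_L(1)/L>0$. Fix $\sigma\in(1,r)$. There is $\epsilon>0$ such that $\operatorname{Re}P_\lambda\ge\epsilon$ on $|z|=\sigma$ for all $\lambda\in[\mu,L]$.

Let $H$ be the Hessian of $f$, and put $e^k=x^k-x^*$ and $s^*=-\gamma\nabla f(x^*)$. Let $\mathcal P$ be the causal convolution on $(e^k)_{k\ge0}$ with symbol $(1-z)I+z\big(\sum_ja_jz^j\big)H$. Then $(\mathcal Pe)^0=e^0=:\tau^0$, and

$$
(\mathcal Pe)^k+s^k-s^*=-\Big(\sum_{j\ge k}a_j\Big)He^{-1}=:\tau^k\qquad(k\ge1).
$$

Monotonicity gives $\langle s^k-s^*,e^k\rangle\ge0$. Diagonalize $H$ and apply Parseval's identity to the sequence $(\sigma^ke^k)_{0\le k\le n}$. This yields

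$$
\epsilon\sum_{k=0}^n\sigma^{2k}\|e^k\|^2\le\sum_{k=0}^n\sigma^{2k}\langle(\mathcal Pe)^k,e^k\rangle\le\sum_{k=0}^n\sigma^{2k}\langle\tau^k,e^k\rangle .
$$

Since $\|\tau^k\|\le2\rho^kR/(1-\rho)$ and $\sigma\rho<1$, the Cauchy–Schwarz inequality bounds $\sum_k\sigma^{2k}\|e^k\|^2$ by a multiple of $R^2$ that depends only on $\kappa$ and $\sigma$. So the weights have rate $1/\sigma$ for every $\sigma\in(1,r)$.

The last assertions follow from $1-\cos\vartheta\le\vartheta^2/2$ and $\tan\vartheta-\vartheta\ge\vartheta^3/3$. Both inequalities are asymptotically sharp as $\vartheta\to0$. ∎

**Corollary 1.** *Relations (3) and (4) hold for all $\kappa\ge2$ and $1\le m\le\infty$.*

*Proof.* For the upper bounds in (3), use Theorem 2 with memory $\min\{m,\lceil\kappa^{1/2}\rceil\}$ in Case 2, and with memory $\min\{m,\lceil\kappa^{1/3}\rceil\}$ in Case 1. The lower bounds follow from Theorems 5 and 6. Identity (4) follows from Theorems 3 and 5. ∎

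## 5 Conclusions

With suitable fixed weights, $m$ past gradients accelerate forward–backward methods by a factor of order $m$, until a limit set by the backward step is reached. For proximal steps, that limit is the optimal rate of all first-order methods. For general resolvents it is $\kappa^{2/3}$ iterations per digit, and past iterates are needed to reach $\kappa^{1/2}$ with constant coefficients. The same weights give exact diffusion the optimal order of communication when $\chi\le\kappa$.

The $\kappa/m$ and $\kappa^{2/3}$ lower bounds concern fixed weights only. It remains open whether time-varying weights can lower the exponent $2/3$, and whether the rate $\cos\vartheta$ is attainable for nonquadratic $f$.
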